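# ε-Optimality with Few Multipliers: A Sharp Bound for Lipschitz Convex Infinite Programs on Bounded Sets of a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karush-Kuhn-Tucker conditions up to ε for a program with infinitely many constraints involve finitely many nonzero multipliers. In this paper we determine how many are needed when no constraint qualification is assumed. The functions are convex and 1-Lipschitz on a Hilbert space, and the variable ranges over a closed convex set of diameter at most one. First we prove that, for small tolerances δ on feasibility and η on stationarity, the worst-case number has the order $\delta^{-2}\log^2(1/\eta)$. This is $\varepsilon^{-1}\log^2(1/\varepsilon)$ when $\delta=\eta=\sqrt\varepsilon$. The upper bound depends neither on the dimension nor on the index set, and the lower bound is attained by finite dimensional problems with linear objective and constraint functions. Then we consider pairs whose primal point is nearly optimal. A Slater margin $\sigma\in[\sqrt\varepsilon,1/8]$ changes the order to $\varepsilon^{-1}\log^2(1/\sigma)$, whereas, in Euclidean spaces, a nonconvex objective raises it to $\delta^{-2}\eta^{-2}$. Finally we transfer the sharp convex bound to quasi saddle-points.

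**Key Words.** Karush-Kuhn-Tucker conditions up to ε, infinite programming, sparse multipliers, lower bounds, quasi saddle-point.

## 1 Introduction

We study the program

$$(P)\quad\begin{cases}\text{Minimize}& f(x)\\ \text{subject to}& f_t(x)\le 0,\ t\in T,\\ & x\in C,\end{cases}$$

where $C$ is a closed convex subset of a real Hilbert space $X$, the functions $f,f_t:X\to\mathbb R$ are Lipschitz, and $T$ is any nonempty set. We refer to López and Still (Ref. 1) for applications.

Without a constraint qualification, (P) may have no Lagrange multiplier. For finite $T$, Loridan (Ref. 2) showed that the Karush-Kuhn-Tucker (KKT) conditions can still be met up to ε. Son, Strodiot and Nguyen (Ref. 3) extended these conditions to infinite $T$ and related them to quasi saddle-points and to a Wolfe-type dual. Their KKT pairs consist of a nearly feasible point and a multiplier with finite support. The size of this support is the number of constraints that take part in the optimality condition, and Ref. 3 gives no estimate for it. Later work includes vector problems (Ref. 4) and asymptotic KKT conditions in Banach spaces (Ref. 5).

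Our purpose is to find exactly how small the support can be made, up to a constant factor. We scale the Lipschitz constants and the diameter of $C$ to one. We write δ for the tolerance on feasibility and η for the tolerance on stationarity; in Ref. 3, $\delta=\eta=\sqrt\varepsilon$.

When the dimension is fixed, Carathéodory's theorem reduces the support to $\dim X$ indices; see Borwein (Ref. 6) for related reductions by Helly's theorem. When it is not fixed, one can turn to Maurey's approximate Carathéodory theorem (Ref. 7). A penalty argument provides multipliers of total mass $O(1/\delta)$, so that sampling leaves $O(\delta^{-2}\eta^{-2})$ indices. The Helly theorem without dimension of Adiprasito, Bárány, Mustafa and Terpai (Ref. 8) selects only $O(\delta^{-2})$ constraints. However, it controls the value of the reduced problem and not the feasibility of its solutions.

When the objective is strongly convex, cutting plane methods are known to need a number of cuts independent of the dimension (Refs. 9–10). Applied to a convex problem after one quadratic regularization, this argument gives $O(\delta^{-2}\eta^{-1})$ indices. Thus these tools, used directly, lead to the bounds $\varepsilon^{-2}$ and $\varepsilon^{-3/2}$.

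We prove that for convex problems the true order is

$$\delta^{-2}\log^2(1/\eta).$$

Hence stationarity costs much less than approximate Carathéodory estimates suggest. Nevertheless neither of the two logarithmic factors can be removed, even if $f$ and the $f_t$ are linear and complementarity is not required. To our knowledge, both bounds are new. We also show that the logarithmic factors in $\varepsilon^{-1}\log^2(1/\varepsilon)$ are precisely the cost of having no constraint qualification, and that the convexity of $f$ is essential. No attempt is made to optimize the absolute constants.

The upper bound combines cutting planes with the proximal point method (Ref. 11). This combination is classical in semi-infinite programming (Ref. 12). What we add is a rule for raising the levels of the cuts, which keeps their number under control while the stepsizes double. The lower bound uses the digraphs that Anbalagan, Huang, Lovett, Norin, Vetta and Wu (Ref. 13) constructed, from a theorem of Haight (Ref. 14), to force large supports in well-supported Nash equilibria.

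The paper is organized in six sections. Section 2 collects preliminaries. In Section 3, we define approximate KKT pairs and describe a product construction. Section 4 contains the bounds for convex problems and an application to semi-definite programming. Nonconvex problems are treated in Section 5, and quasi saddle-points in Section 6.

## 2 Preliminaries

We denote by $B$ the closed unit ball of $X$ and by $N_C(x)$ the normal cone of convex analysis. The symbol $\partial$ stands for Clarke's generalized gradient (Ref. 15), which is the usual subdifferential for convex functions. The set $\mathbb R_+^{(T)}$ consists of the nonnegative families $\lambda=(\lambda_t)_{t\in T}$ whose support $T(\lambda)$ is finite. We put

$$F=\sup_{t\in T}f_t,\qquad A=\{x\in C\mid F(x)\le0\},\qquad v=\inf_A f .$$

**Definition 2.1** *Problem (P) is normalized if $A\neq\emptyset$, $\operatorname{diam}C\le1$, and $f$ and all $f_t$ are 1-Lipschitz. It is convex if these functions are convex.*

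A feasible problem with $\operatorname{diam}C\le D$, an $L_0$-Lipschitz objective and $L_1$-Lipschitz constraints can be normalized by scaling. This replaces $(\delta,\eta)$ by $(\delta/(L_1D),\eta/L_0)$.

Let (P) be normalized and convex. It has an optimal solution, because $A$ is weakly compact. Consider a set $K=\{x\in C\mid f_{t_i}(x)\le s_i,\ i=1,\dots,k\}$ with all $s_i>0$. Every point of $A$ is a Slater point for this finite system. Hence, for $x\in K$,

$$N_K(x)=N_C(x)+\sum_{i:\ f_{t_i}(x)=s_i}\mathbb R_+\,\partial f_{t_i}(x).\tag{1}$$

The next lemma is the standard progress estimate for cutting planes (compare Ref. 9).

**Lemma 2.1** *Let (P) be normalized and convex, let $K\subset C$ be closed and convex, and let $\phi-\frac12\|\cdot\|^2$ be convex and continuous. Let $\bar x\in K$ satisfy $F(\bar x)\le s$, and put $\Gamma=\phi(\bar x)-\min_K\phi$. Then, for every integer $m\ge1$, there is $S\subset T$ with $|S|\le m-1$ such that the minimizer $z$ of $\phi$ on $\{x\in K\mid f_t(x)\le s,\ t\in S\}$ satisfies*

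$$F(z)\le s+\sqrt{2\Gamma/m}.$$

**Proof.** Start from $S=\emptyset$. If the current minimizer $z$ does not satisfy the inequality, add to $S$ an index $t$ with $f_t(z)>s+\sqrt{2\Gamma/m}$. The new minimizer $z'$ has $f_t(z')\le s$, so that $\|z'-z\|>\sqrt{2\Gamma/m}$. By strong convexity,

$$\phi(z')\ge\phi(z)+\tfrac12\|z'-z\|^2>\phi(z)+\Gamma/m .$$

Since $\bar x$ satisfies all the cuts, the minimum never exceeds $\phi(\bar x)$. So fewer than $m$ indices are added. □

Finally we recall the combinatorial result needed in Section 4. We write $u\to j$ for an arc from $u$ to $j$.

**Theorem 2.1** (Ref. 13, Theorem 4.4). *For every integer $k\ge1$ there is a finite digraph with the following properties:*

(a) *it has no directed cycle of length at most $k$;*

(b) *for every set $S$ of at most $k$ vertices, there is a vertex $u$ such that $u\to j$ for all $j\in S$.*

## 3 Approximate KKT Pairs

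**Definition 3.1** *Let $\delta,\eta>0$. A pair $(x,\lambda)\in C\times\mathbb R_+^{(T)}$ is $(\delta,\eta)$-stationary if $F(x)\le\delta$ and*

$$0\in\partial f(x)+\sum_{t\in T}\lambda_t\,\partial f_t(x)+N_C(x)+\eta B.\tag{2}$$

*It is a $(\delta,\eta)$-KKT pair if, in addition, $f_t(x)>0$ for all $t\in T(\lambda)$.*

The $(\sqrt\varepsilon,\sqrt\varepsilon)$-KKT pairs are the *strict generalized KKT pairs up to ε* of Ref. 3, Definition 4.1. Following Loridan, a point $x\in C$ with $F(x)\le\sqrt\varepsilon$ is an *almost regular ε-solution* if

$$f(x)\le f(y)+\min\{\varepsilon,\sqrt\varepsilon\,\|y-x\|\}\quad\text{for all }y\in A .$$

This inequality follows from $f(x)\le v$, and it implies $f(x)\le v+\varepsilon$.

For compact $T$, and under further hypotheses on the data, Theorem 4.2 of Ref. 3 asserts the existence of a strict generalized KKT pair up to ε whose primal point is an almost regular ε-solution. We do not use that theorem. For $\delta=\eta=\sqrt\varepsilon$, our upper bounds produce pairs of this kind, and our lower bounds apply to all of them.

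To obtain lower bounds, we first treat a fixed δ and then take a product. Let $b\ge1$ be an integer and write a point of the Hilbert sum $X^b$ as $x=b^{-1/2}(x^1,\dots,x^b)$. We associate with (P) the problem

$$(P^b)\quad\begin{cases}\text{Minimize}& b^{-1}\sum_{i=1}^b f(x^i)\\ \text{subject to}& b^{-1/2}f_t(x^i)\le0,\quad i=1,\dots,b,\ t\in T,\\ & x^i\in C,\quad i=1,\dots,b.\end{cases}$$

It has the same optimal value as (P). If (P) is normalized, then so is $(P^b)$, by the Cauchy-Schwarz inequality. Convexity and linearity of the functions are also preserved.

**Lemma 3.1** *Let $(x,\lambda)$ be $(\delta,\eta)$-stationary for $(P^b)$, and put $\lambda^i=(\sqrt b\,\lambda_{i,t})_{t\in T}$. Then $F(x^i)\le\sqrt b\,\delta$ for all $i$, and $(x^i,\lambda^i)$ is $(\sqrt b\,\delta,2\eta)$-stationary for (P) for at least $3b/4$ indices $i$.*

**Proof.** The first assertion is clear. By the sum rule, (2) gives vectors $r_i$ with $\sum_i\|r_i\|^2\le\eta^2$ and

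$$\sqrt b\,r_i\in\partial f(x^i)+\sum_{t\in T}\lambda^i_t\,\partial f_t(x^i)+N_C(x^i).$$

At most $b/4$ of them satisfy $\sqrt b\,\|r_i\|>2\eta$. □

## 4 Number of Multipliers in the Convex Case

We begin with the upper bound.

**Theorem 4.1** *Let (P) be normalized and convex, and let $\Delta>0$ be such that $f\ge v-\Delta$ on $C$ (one can always take $\Delta=1$). Let $\delta>0$ and $0<\eta<\Delta$. Then there is a $(\delta,\eta)$-KKT pair $(x,\lambda)$ with $f(x)\le v$ and*

$$|T(\lambda)|\le 8\,\delta^{-2}\lceil\log_2(\Delta/\eta)\rceil^2 .$$

**Proof.** Put

$$n=\lceil\log_2(\Delta/\eta)\rceil,\qquad m=\lfloor 8n/\delta^2\rfloor+1,\qquad s_0=\delta-\sqrt{8n/m}>0,\qquad h_j=2^j/\Delta .$$

Let $x_0$ be an optimal solution and let $K_0=C$. For $j=1,\dots,n$, given $x_{j-1}\in K_{j-1}$ with $F(x_{j-1})\le s_{j-1}$, define

$$\phi_j=h_jf+\tfrac12\|\cdot-x_{j-1}\|^2,\qquad \Gamma_j=\phi_j(x_{j-1})-\min_{K_{j-1}}\phi_j,\qquad s_j=s_{j-1}+\sqrt{2\Gamma_j/m}.$$

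By Lemma 2.1, we can cut $K_{j-1}$ by at most $m-1$ inequalities $f_t\le s_{j-1}$ so that the minimizer $x_j$ of $\phi_j$ on the resulting set $K_j$ satisfies $F(x_j)\le s_j$. Observe that $x_{j-1}\in K_j$.

First we prove that $s_n\le\delta$. The optimality of $x_j$ gives

$$h_j\big(f(x_j)-f(y)\big)\le\langle x_j-x_{j-1},\,y-x_j\rangle\quad\text{for all }y\in K_j.\tag{3}$$

Put $\rho_j=\|x_j-x_{j-1}\|$. The choice $y=x_{j-1}$ shows that $f(x_j)\le f(x_{j-1})$. So the left-hand side of (3) is nonnegative for $y=x_n\in K_j$, and we get

$$\|x_n-x_{j-1}\|^2\ge\|x_n-x_j\|^2+\rho_j^2 .$$

Summing over $j$ yields $\sum_j\rho_j^2\le1$. On the other hand, since $h_{j+1}=2h_j$, inequality (3) implies, for $j<n$,

$$\Gamma_{j+1}\le\sup_{y\in K_j}\Big(2\rho_j\|y-x_j\|-\tfrac12\|y-x_j\|^2\Big)\le2\rho_j^2 .$$

As $\Gamma_1\le h_1\Delta=2$, we obtain $\sum_j\Gamma_j\le4$. By the Cauchy-Schwarz inequality, $s_n\le s_0+\sqrt{8n/m}=\delta$.

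Now let $x=x_n$. Then $F(x)\le\delta$, $f(x)\le v$, and

$$0\in\partial f(x)+h_n^{-1}(x_n-x_{n-1})+N_{K_n}(x),$$

where the middle term has norm at most $2^{-n}\Delta\le\eta$. The set $K_n$ is obtained from $C$ by at most $n(m-1)\le8n^2/\delta^2$ cuts, all with positive levels. Formula (1) provides the required λ. □

Let us explain the idea of the lower bound. In $\ell_2$, take the objective $-x_0$ and the constraints $\sum_{i<j}x_i^2-x_j\le0$, $j\ge1$. With $\lambda_0=1$, the $j$th partial derivative of the Lagrangian is $2x_j\sum_{i>j}\lambda_i-\lambda_j$. If it is negligible, the tail sum of λ drops at $j$ by a factor of at most $1+2|x_j|$. With $k$ multipliers and $\|x\|\le1$, the total drop is then at most $e^{2\sqrt k}$, while a drop of about $1/\eta$ is needed.

In the actual construction, the digraph of Theorem 2.1 replaces the order of the integers, which makes the problem finite. Auxiliary variables make the constraints linear.

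**Lemma 4.1** *Let $m\ge12$ be an integer and let $R=2^m$. There is a normalized problem (P), with $\dim X$ and $T$ finite, $f$ and all $f_t$ linear, and $0\in C$, for which every $(2^{-10},e^{-R})$-stationary pair satisfies $|T(\lambda)|\ge R^2/32$.*

**Proof.** Let $k=R^2/32$, let $V$ be the vertex set of the digraph of Theorem 2.1, and fix $o\in V$. Let $X=(\mathbb R^{m+1})^V$, with points $w=(w_j)_{j\in V}$ and blocks $w_j=(w_{j,0},\dots,w_{j,m})$. For $y\ge0$ put

$$\psi(y)=\big(2^l(y-l)_+\big)_{l=0}^m ,$$

so that the component of index $0$ is $y$. With inequalities understood componentwise, define the compact convex set

$$W=\{w\in X\mid \|w\|\le R,\ \ w_{j,0}\ge0\ \text{ and }\ w_j\ge\psi(w_{j,0})\ \text{ for all }j\in V\}.$$

We call $\sum_{(j,l)\in E}4^l$ the *weight* of a set $E\subset V\times\{0,\dots,m\}$. Let $T$ consist of the pairs $(u,E)$ such that $u\in V$, $E$ has weight at most $R^2$, and $u\to j$ for all $(j,l)\in E$. Put

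$$g_{u,E}(w)=R^{-1}\sum_{(j,l)\in E}2^lw_{j,l}-w_{u,0}.$$

These linear functions have norm at most 2. Hence the problem defined by

$$C=(2R)^{-1}W,\qquad f(x)=-x_{o,0},\qquad f_t=\tfrac12g_t$$

is normalized.

Suppose that $(x,\lambda)$ is $(2^{-10},e^{-R})$-stationary and that $|T(\lambda)|<k$. Let $w=2Rx$ and $\ell=f+\sum_t\lambda_tf_t$. Since ℓ is linear and $\operatorname{diam}W\le2R$, Definition 3.1 gives

$$g_t(w)\le R/256\quad(t\in T),\qquad \ell(w')\ge\ell(w)-2Re^{-R}\quad(w'\in W).\tag{4}$$

Define $\theta_u=\frac12\sum_E\lambda_{u,E}$ for $u\ne o$, and $\theta_o=1+\frac12\sum_E\lambda_{o,E}$. The set $S=\{u\mid\theta_u>0\}$ has at most $k$ elements, and we can write

$$\ell(w')=\sum_{j,l}a_{j,l}\,w'_{j,l}-\sum_{j\in S}\theta_j\,w'_{j,0},\qquad\text{where}\quad 0\le a_{j,l}\le\frac{2^l}{R}\sum_{u:\,u\to j}\theta_u.\tag{5}$$

Put $y_j=w_{j,0}$ and $n_j=\lfloor y_j\rfloor$.

*Step 1. Near feasibility implies*

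$$\sum_{j\in S}4^{n_j}\le R^2/16.\tag{6}$$

For every $j\in V$ we have $2^m(y_j-m)\le w_{j,m}\le R$. Since $m\ge12$, this gives $y_j\le m+1\le R/256$. Choose a vertex $u$ with $u\to j$ for all $j\in S$, and let

$$E_0=\{(j,n_j-1)\mid j\in S,\ n_j\ge1\}.$$

For $(j,l)\in E_0$ we have $0\le l\le m$ and $w_{j,l}\ge2^l$. If $E\subset E_0$ has weight at most $R^2$, then $(u,E)\in T$, and (4) yields

$$R^{-1}\sum_{(j,l)\in E}4^l\le g_{u,E}(w)+y_u\le R/128 .$$

Thus a subset of $E_0$ of weight at most $R^2$ has weight at most $R^2/128$. This applies to every singleton, because $4^m=R^2$. Adding the elements of $E_0$ one at a time, we see that it applies to $E_0$ itself. So the sum in (6) is at most $k+4R^2/128=R^2/16$.

*Step 2. Near stationarity implies, for every $j\in S$,*

$$\theta_j\le2Re^{-R}+c_j\sum_{u:\,u\to j}\theta_u,\qquad\text{where}\quad c_j=\frac{16}{3R}\,4^{n_j}.\tag{7}$$

Let $\hat w_i=\psi(y_i)$ for $i\in S$ and $\hat w_i=0$ for $i\notin S$. Then $\hat w\le w$, and $\hat w_{i,0}=w_{i,0}$ for $i\in S$. By (5), $\ell(\hat w)\le\ell(w)$.

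Let $w'$ be obtained from $\hat w$ by replacing the block $j$ with $\psi(y_j+1)$. For an integer $n\ge0$ and $0\le y\le n+2$, we have

$$\|\psi(y)\|^2\le4^{n+2}\sum_{i\ge1}i^24^{-i}=\tfrac{320}{27}\,4^n<12\cdot4^n .$$

Together with (6), this shows that $\|w'\|\le R$. So $w'\in W$, and (4) gives $\ell(w')-\ell(\hat w)\ge-2Re^{-R}$.

From $\hat w$ to $w'$, the coordinate $(j,0)$ increases by exactly 1. The coordinate $(j,l)$ increases by at most $2^l$, and it is unchanged if $l>n_j+1$. Therefore, by (5),

$$\ell(w')-\ell(\hat w)\le-\theta_j+R^{-1}\Big(\sum_{l=0}^{n_j+1}4^l\Big)\sum_{u:\,u\to j}\theta_u ,$$

and (7) follows.

*Step 3. Conclusion.* Since $|S|\le k$, the set $S$ contains no directed cycle. So we can list its elements as $j_1,j_2,\dots$ in such a way that every arc inside $S$ goes from an earlier vertex to a later one. Put $\Theta_0=0$ and $\Theta_i=\theta_{j_1}+\dots+\theta_{j_i}$. By (7),

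$$\Theta_i\le(1+c_{j_i})\,\Theta_{i-1}+2Re^{-R},$$

while $\sum_{j\in S}c_j\le R/3$ by (6). Consequently

$$1\le\theta_o\le\Theta_{|S|}\le 2kR\,e^{-R}e^{R/3}=\tfrac1{16}R^3e^{-2R/3}<1,$$

which is impossible. □

We can now show that Theorem 4.1 is optimal in both tolerances.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. For $0<\delta\le2^{-10}$ and $0<\eta\le1/4$, there is a normalized problem (P), with $\dim X$ and $T$ finite, $f$ and all $f_t$ linear, and $0\in C$, for which every $(\delta,\eta)$-stationary pair satisfies*

$$|T(\lambda)|\ge c\,\delta^{-2}\log^2(1/\eta).$$

**Proof.** Put $\rho=\ln(1/(2\eta))\ge\frac12\ln(1/\eta)$. We first choose a problem for which every $(2^{-10},2\eta)$-stationary pair has at least $2^{-24}\rho^2$ nonzero multipliers.

If $\rho\ge2^{12}$, we use Lemma 4.1 with $\rho/2<R\le\rho$. Then $2\eta\le e^{-R}$ and $R^2/32>\rho^2/128$. If $\rho<2^{12}$, we minimize $-x$ subject to $x\le0$ and $x\in[0,1]$. Here at least one nonzero multiplier is needed, because $x<1$ and $2\eta<1$.

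Now take the product $(P^b)$ with $b=\lfloor2^{-20}\delta^{-2}\rfloor\ge2^{-21}\delta^{-2}$. By Lemma 3.1, each of its $(\delta,\eta)$-stationary pairs has at least $\frac34b\cdot2^{-24}\rho^2$ nonzero multipliers. □

**Corollary 4.1** *Let $N(\varepsilon)$ be the least integer such that every normalized convex problem has a strict generalized KKT pair $(x,\lambda)$ up to ε, with $x$ an almost regular ε-solution and $|T(\lambda)|\le N(\varepsilon)$. Then $N(\varepsilon)=\Theta\big(\varepsilon^{-1}\log^2(1/\varepsilon)\big)$ as $\varepsilon\to0$.*

Next we examine what a constraint qualification saves. We say that (P) has *Slater margin* σ if $F(\hat x)\le-\sigma$ for some $\hat x\in C$.

**Theorem 4.3** *Let $0<\sqrt\varepsilon\le\sigma\le1/8$.*

(a) *Every normalized convex problem with Slater margin σ has a $(\sqrt\varepsilon,\sqrt\varepsilon)$-KKT pair with $f(x)\le v$ and $|T(\lambda)|\le13\,\varepsilon^{-1}\lceil\log_2(1/\sigma)\rceil^2$.*

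(b) *If $\sqrt\varepsilon\le2^{-14}$, there is such a problem, with linear functions, for which every $(\sqrt\varepsilon,\sqrt\varepsilon)$-stationary pair with $f(x)\le v+\varepsilon$ satisfies $|T(\lambda)|\ge c'\varepsilon^{-1}\log^2(1/\sigma)$. Here $c'>0$ is an absolute constant.*

**Proof.** Let $\delta=\sqrt\varepsilon$.

(a) If $x\in C$ and $F(x)\le\delta$, then $(\sigma x+\delta\hat x)/(\sigma+\delta)\in A$, and hence $f(x)>v-\delta/\sigma$. So $F>\delta$ on the closed convex set $D=\{x\in C\mid f(x)\le v-\delta/\sigma\}$.

As long as $D$ is nonempty, project $\hat x$ onto it, choose $t$ with $f_t>\delta$ at the projection, and cut $D$ by $f_t\le\delta/2$. As in Lemma 2.1, each cut either empties the set or increases its squared distance to $\hat x$ by at least $\delta^2/4$. So the set is empty after at most $4\delta^{-2}+1\le5\delta^{-2}$ cuts.

Let $C'$ be $C$ with the same cuts. Then $A\subset C'$ and $f>v-\delta/\sigma$ on $C'$. It remains to apply Theorem 4.1 on $C'$, with $\Delta=\delta/\sigma$ and $\eta=\delta$, and to expand $N_{C'}(x)$ by (1).

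(b) Let $f,f_t,C$ be the data of Theorem 4.2 for the tolerances $(12\delta,2\sigma)$, and put $\theta=\delta/(2\sigma)\le1/2$. Consider the problem

$$\text{minimize }\ \theta f(x)+\tfrac12\zeta\quad\text{subject to}\quad\tfrac12f_t(x)-2\sigma\zeta\le0\ \ (t\in T),\qquad(x,\zeta)\in\tfrac12C\times[0,\tfrac12].$$

It is normalized, it has Slater margin σ at $(0,\frac12)$, and its value is at most $0$.

Let $((x,\zeta),\lambda)$ be a pair as in (b). Since $|f(x)|\le\frac12$, we have $\zeta\le\theta+2\varepsilon$, so that $2\sigma\zeta\le2\delta$. Hence $f_t(2x)\le12\delta$ for all $t$. Dividing the $x$-component of (2) by θ, we find that $(2x,\lambda/(2\theta))$ is $(12\delta,2\sigma)$-stationary for the problem of Theorem 4.2. The bound follows. □

**Remark 4.1** Theorem 4.1 does not extend to arbitrary norms. In $\ell_\infty^n$, minimize $-\frac1n\sum_tx_t$ subject to $x_t\le0$, $t=1,\dots,n$, and $x\in[0,1]^n$. If $\delta<1$, each index outside $T(\lambda)$ contributes at least $1/n$ to the dual norm of the residual. So $|T(\lambda)|\ge(1-\eta)n$.

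As an application, we consider the semi-definite problem

$$(SDP)\qquad\text{minimize } f(x)\quad\text{subject to}\quad G(x):=G_0+\sum_{i=1}^nx_iG_i\preceq0,\quad x\in C\subset\mathbb R^n,$$

where the $G_i$ are symmetric $p\times p$ matrices. We write $\Lambda\bullet G=\operatorname{trace}(\Lambda G)$. For convex $f$ and bounded $C$, the next result bounds the rank of the multiplier in condition (12) of Ref. 3, independently of $n$ and $p$. We do not claim that this rank bound is sharp.

**Proposition 4.1** *Assume that (SDP) is feasible, $f$ is convex and 1-Lipschitz, $\operatorname{diam}C\le1$, and $G$ is 1-Lipschitz for the spectral norm. Let $\delta>0$ and $0<\eta<1$. Then there exist $x\in C$ and $\Lambda\succeq0$ of rank at most $8\delta^{-2}\lceil\log_2(1/\eta)\rceil^2$ such that $f(x)\le v$, $G(x)\preceq\delta I$, $\Lambda\bullet G(x)\ge0$, and*

$$0\in\partial f(x)+(\Lambda\bullet G_i)_{i=1}^n+N_C(x)+\eta B .$$

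**Proof.** Apply Theorem 4.1 with $T$ the unit sphere of $\mathbb R^p$ and $f_t(x)=t^\top G(x)t$, and put $\Lambda=\sum_t\lambda_t\,tt^\top$. □

## 5 Number of Multipliers in the Nonconvex Case

In this section we show that the logarithmic dependence on η is lost when $f$ is nonconvex, even if the constraints remain convex.

The example lies in the Euclidean space $(\mathbb R^2)^{\otimes n}$. Let Σ be the closed cone of decomposable tensors $a_1\otimes\dots\otimes a_n$, and let $d$ be the distance to Σ. Let $J_i$ act on the $i$th factor as the rotation by $\pi/2$, and on the other factors as the identity. The maps $e^{\tau J_i}$ are isometries preserving Σ. For a unit vector $p\in\Sigma$, the vectors $J_Ip=(\prod_{i\in I}J_i)p$, $I\subset\{1,\dots,n\}$, form an orthonormal basis.

We need uniqueness of the projection onto Σ in a neighborhood whose size does not depend on $n$. This is a known type of estimate (see Ref. 16), and we include a short proof.

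**Lemma 5.1** *If $0<d(w)<\|w\|/\sqrt5$, then $\partial d(w)$ consists of a single unit vector ξ, and $\langle\xi,w\rangle=d(w)$.*

**Proof.** The nearest points to $w$ in Σ are the points $\langle w,p\rangle p$, where $p$ maximizes $\langle w,\cdot\rangle$ over the unit vectors of Σ. Fix such a $p$ and write $w=\alpha p+z$ with $z\perp p$. Then $\|z\|=d(w)$ and $\alpha>2d(w)$. By maximality, $z\perp J_ip$ for every $i$.

Let $p'\neq p$ be a unit vector of Σ, and put $\gamma=\langle p,p'\rangle<1$. The numbers $\langle p',J_Ip\rangle^2$ form the law of a random set $I$ whose elements are chosen independently. Conditioning on the smallest element of $I$ gives

$$\Pr(|I|\ge2)\le\Pr(|I|\ge1)^2=(1-\gamma^2)^2 .$$

Hence

$$\langle w,p'\rangle\le\alpha\gamma+d(w)(1-\gamma^2)\le\alpha-(1-\gamma)\big(\alpha-2d(w)\big)<\alpha .$$

So $\alpha p$ is the only nearest point. At a point $w'\notin\Sigma$ where $d$ is differentiable, $\nabla d(w')=(w'-q')/d(w')$ with $q'$ nearest to $w'$. By uniqueness, $q'\to\alpha p$ as $w'\to w$. The gradient formula (Ref. 15, Theorem 2.5.1) now gives $\partial d(w)=\{z/\|z\|\}$. □

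**Theorem 5.1**

(a) *If (P) is normalized and $\dim X<\infty$, then for all $\delta,\eta>0$ there is a $(\delta,\eta)$-KKT pair with $f(x)\le v$ and $|T(\lambda)|\le\lceil4\delta^{-2}\eta^{-2}\rceil$.*

(b) *For $0<\delta\le1/400$ and $0<\eta\le1/60$, there is a normalized problem, with $\dim X$ and $T$ finite and all $f_t$ convex, for which every $(\delta,\eta)$-stationary pair with $f(x)\le v+1/1600$ satisfies $|T(\lambda)|\ge c''\delta^{-2}\eta^{-2}$. Here $c''>0$ is an absolute constant.*

**Proof.** (a) This is the standard combination of penalization and Maurey's sampling argument (Ref. 7). Since $C$ is compact, there is a finite $S\subset T$ such that $F_S=\max_{t\in S}f_t\ge F-\delta/4$ on $C$. Let $M=2/\delta$ and let $x$ minimize $f+M(F_S-\delta/4)_+$ on $C$. The minimum is at most $v$, and $f(x)\ge v-1$. So $f(x)\le v$ and $F(x)\le\delta$.

The rules for sums and finite maxima (Ref. 15) give $\mu_t\ge0$ and $\xi_t\in\partial f_t(x)$, $t\in S$, with

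$$\sum_t\mu_t\le M,\qquad 0\in\partial f(x)+\sum_t\mu_t\xi_t+N_C(x),\qquad f_t(x)\ge\delta/4\ \text{ if }\mu_t>0 .$$

Let $Z$ be equal to $M\xi_t$ with probability $\mu_t/M$, and to $0$ with the remaining probability. The average of $k$ independent copies of $Z$ has mean square distance at most $M^2/k$ from $\sum_t\mu_t\xi_t$. For $k=\lceil M^2/\eta^2\rceil$, some realization gives the required λ.

(b) For $s=1,2$, let $P_{i,s}$ be the orthogonal projection of $(\mathbb R^2)^{\otimes n}$ that projects the $i$th factor onto the $s$th coordinate axis. Put

$$g_{i,s}(w)=\|P_{i,s}w\|,\qquad g(w)=8\,d(w)-\|w\|-\frac1n\sum_{i=1}^ng_{i,1}(w).$$

Let (P) be the normalized problem given by $C=\frac12B$, $f=g/10$ and $f_{i,s}=g_{i,s}-\frac14$. With $w=4x$, we have $g(w)=40f(x)$, and the constraints read $g_{i,s}(w)\le1$. Since $g_{i,1}^2+g_{i,2}^2=\|\cdot\|^2$, the value satisfies $40v=-1-\sqrt2$. It is attained at $w=\sqrt2\,a^{\otimes n}$ with $a=(1,1)/\sqrt2$.

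If $F(x)\le1/400$, then $g_{i,s}(w)\le1.01$ and $\|w\|\le1.01\sqrt2<1.43$. In particular,

$$N_C(x)=\{0\}\qquad\text{and}\qquad f(x)\ge v-1/1600.\tag{8}$$

*We claim that every $\big(\frac1{400},\frac1{30\sqrt n}\big)$-stationary pair of (P) with $f(x)\le v+\frac1{400}$ has $|T(\lambda)|>n/2$.*

For such a pair, $\|w\|-8d(w)\ge1+\sqrt2-0.1-1.01>1.3$. Therefore $\|w\|>1.3$, $d(w)<0.02$, and $g_{i,s}(w)>0.8$ for all $i,s$. The norm and the functions $g_{i,s}$ are thus smooth near $w$. With $\mu=10\lambda$, condition (2) provides $\xi\in\partial d(w)$ such that

$$r:=8\xi-\frac w{\|w\|}-\frac1n\sum_i\nabla g_{i,1}(w)+\sum_{i,s}\mu_{i,s}\nabla g_{i,s}(w)\qquad\text{satisfies}\qquad\|r\|^2\le\frac1{9n}.\tag{9}$$

Suppose that $d(w)>0$. By Lemma 5.1, $\|\xi\|=1$ and $\langle\xi,w\rangle\ge0$. Taking the scalar product of $r$ with $w$, we get

$$0.8\sum_{i,s}\mu_{i,s}\le1.43/3+1.43+1.01<3.2 .$$

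Then (9) gives $8=\|8\xi\|\le\frac13+1+1+4$, which is false. So $w\in\Sigma$.

Put $p=w/\|w\|$. The functions $d$, $\|\cdot\|$ and $g_{j,s}$ with $j\ne i$ are invariant under $e^{\tau J_i}$. By the gradient formula, their generalized gradients at $w$ are orthogonal to $J_ip$. If the $i$th factor of $p$ is $(\cos\beta,\sin\beta)$, then $g_{i,1}(e^{\tau J_i}p)=|\cos(\beta+\tau)|$. Hence, whenever $\mu_{i,1}=\mu_{i,2}=0$,

$$|\langle r,J_ip\rangle|=\frac{|\sin\beta|}{n}=\frac{g_{i,2}(w)}{n\|w\|}>\frac1{2n}.$$

If $|T(\lambda)|\le n/2$, this holds for at least $n/2$ of the orthonormal vectors $J_ip$. Then $\|r\|^2>1/(8n)$, contrary to (9). The claim is proved.

Finally take $n=\lfloor(60\eta)^{-2}\rfloor$ and $b=\lfloor(400\delta)^{-2}\rfloor$. Consider a $(\delta,\eta)$-stationary pair of $(P^b)$ with objective value at most $v+1/1600$. By (8), the numbers $f(x^i)-v+1/1600$ are nonnegative, and their mean is at most $2/1600$. So $f(x^i)>v+1/400$ for at most $2b/5$ indices $i$. By Lemma 3.1, the claim applies to at least $3b/4-2b/5>b/3$ blocks. The pair therefore has at least $bn/6$ nonzero multipliers. □

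## 6 Quasi Saddle-Points and Wolfe Duality

Let $L(x,\lambda)=f(x)+\sum_t\lambda_tf_t(x)$. As in Ref. 3, Definition 5.1, a pair $(x,\lambda)\in C\times\mathbb R_+^{(T)}$ is a *quasi saddle-point* of the ε-Lagrangian if

$$L(x,\mu)-\sqrt\varepsilon\,\|\mu-\lambda\|_1\le L(x,\lambda)\le L(y,\lambda)+\sqrt\varepsilon\,\|y-x\|\tag{10}$$

for all $(y,\mu)\in C\times\mathbb R_+^{(T)}$. Such a pair may put weight on constraints with $f_t(x)<0$, so it need not be a KKT pair. The next theorem shows that this freedom does not reduce the worst-case order of the support.

**Theorem 6.1** *Let $0<\sqrt\varepsilon\le2^{-10}$. Every normalized convex problem has a quasi saddle-point with*

$$|T(\lambda)|\le8\,\varepsilon^{-1}\big\lceil\tfrac12\log_2(1/\varepsilon)\big\rceil^2 .$$

*There is a normalized problem with linear functions for which every quasi saddle-point satisfies $|T(\lambda)|\ge\frac c4\,\varepsilon^{-1}\log^2(1/\varepsilon)$.*

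**Proof.** By Theorems 4.1 and 4.2, it suffices to check two implications for convex problems. They are those of Corollary 5.1 and Theorem 5.2 of Ref. 3, and they need no topology on $T$.

First, a $(\sqrt\varepsilon,\sqrt\varepsilon)$-KKT pair satisfies (10). Indeed, the right inequality follows from (2) by convexity. For each $t$, either $0<f_t(x)\le\sqrt\varepsilon$, or $f_t(x)\le0$ and $\lambda_t=0$. In both cases $(\mu_t-\lambda_t)f_t(x)\le\sqrt\varepsilon\,|\mu_t-\lambda_t|$, which gives the left inequality.

Second, a pair satisfying (10) is $(\sqrt\varepsilon,\sqrt\varepsilon)$-stationary. Taking for μ the family λ with $\lambda_t$ increased by one, we get $f_t(x)\le\sqrt\varepsilon$. The right inequality says that $x$ minimizes $L(\cdot,\lambda)+\sqrt\varepsilon\,\|\cdot-x\|$ on $C$, and the sum rule gives (2). □

The Wolfe-type dual (D) of Ref. 3 maximizes $L$ over the pairs in $C\times\mathbb R_+^{(T)}$ that satisfy (2) with $\eta=\sqrt\varepsilon$. A feasible pair $(x,\lambda)$ is an *ε-quasisolution* for (D) if every feasible pair $(y,\mu)$ satisfies

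$$L(y,\mu)\le L(x,\lambda)+\sqrt\varepsilon\,\|x-y\|+\sqrt\varepsilon\,\|\mu-\lambda\|_1 .$$

**Corollary 6.1** *Both assertions of Theorem 6.1 remain true when quasi saddle-points are replaced by ε-quasisolutions $(x,\lambda)$ for (D) with $F(x)\le\sqrt\varepsilon$.*

**Proof.** Such pairs are $(\sqrt\varepsilon,\sqrt\varepsilon)$-stationary, so Theorem 4.2 gives the lower bound. For the upper bound, let $(x,\lambda)$ be the quasi saddle-point of Theorem 6.1. It is feasible for (D) and $F(x)\le\sqrt\varepsilon$. If $(y,\mu)$ is feasible for (D), convexity gives $L(y,\mu)\le L(x,\mu)+\sqrt\varepsilon\,\|x-y\|$. The left inequality of (10) completes the proof. □

## References

1. López, M., and Still, G., Semi-infinite Programming, European Journal of Operational Research, Vol. 180, pp. 491-518, 2007.

2. Loridan, P., Necessary Conditions for ε-Optimality, Mathematical Programming Study, Vol. 19, pp. 140-152, 1982.

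3. Son, T.Q., Strodiot, J.J., and Nguyen, V.H., ε-Optimality and ε-Lagrangian Duality for a Nonconvex Programming Problem with an Infinite Number of Constraints, Journal of Optimization Theory and Applications, Vol. 141, pp. 389-409, 2009.

4. Son, T.Q., Tuyen, N.V., and Wen, C.F., Optimality Conditions for Approximate Pareto Solutions of a Nonsmooth Vector Optimization Problem with an Infinite Number of Constraints, arXiv:1808.10100, 2018.

5. Börgens, E., Kanzow, C., Mehlitz, P., and Wachsmuth, G., New Constraint Qualifications for Optimization Problems in Banach Spaces Based on Asymptotic KKT Conditions, arXiv:1912.06531, 2019.

6. Borwein, J.M., Direct Theorems in Semi-infinite Convex Programming, Mathematical Programming, Vol. 21, pp. 301-318, 1981.

7. Pisier, G., Remarques sur un Résultat non Publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980-1981, Exposé 5, École Polytechnique, Palaiseau, 1981.

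8. Adiprasito, K., Bárány, I., Mustafa, N.H., and Terpai, T., Theorems of Carathéodory, Helly, and Tverberg without Dimension, arXiv:1806.08725, 2018.

9. Tsochantaridis, I., Joachims, T., Hofmann, T., and Altun, Y., Large Margin Methods for Structured and Interdependent Output Variables, Journal of Machine Learning Research, Vol. 6, pp. 1453-1484, 2005.

10. Oustry, A., and Cerulli, M., Convex Semi-infinite Programming Algorithms with Inexact Separation Oracles, arXiv:2307.14181, 2023.

11. Rockafellar, R.T., Monotone Operators and the Proximal Point Algorithm, SIAM Journal on Control and Optimization, Vol. 14, pp. 877-898, 1976.

12. Kaplan, A., and Tichatschke, R., Stable Methods for Ill-Posed Variational Problems, Akademie Verlag, Berlin, 1994.

13. Anbalagan, Y., Huang, H., Lovett, S., Norin, S., Vetta, A., and Wu, H., Large Supports Are Required for Well-Supported Nash Equilibria, arXiv:1504.03602, 2015.

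14. Haight, J., Difference Covers Which Have Small k-Sums for Any k, Mathematika, Vol. 20, pp. 109-118, 1973.

15. Clarke, F.H., Optimization and Nonsmooth Analysis, Wiley-Interscience, New York, 1983.

16. Breiding, P., and Eggleston, S., Reach of Segre-Veronese Manifolds, Preprint, 2023.
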